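# PREDICTING NONLINEAR FUNCTIONALS OF A GAUSSIAN FIELD WITH A MISSPECIFIED COVARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

Kriging with an incorrect covariance function is asymptotically efficient if that function is compatible with the true one, meaning that the two Gaussian measures are equivalent. We ask whether this remains so for a nonlinear functional $g$ of a Gaussian field with known mean, predicted by its conditional mean from the first $N$ of a fixed sequence of sites. Suppose $g$ has a moment of order greater than 2 and its optimal mean squared error is positive and tends to 0. Let $\ell_k$ be the largest relative loss of efficiency, capped at 1, while that error lies between $2^{-k-1}$ and $2^{-k}$. Compatibility gives $\sum \ell_k/k<\infty$, and $\sum\ell_k<\infty$ if $g$ is a polynomial. Both statements are best possible, already for two exponential covariance functions. In particular, asymptotic efficiency can fail for a bounded continuous $g$. For bounded, continuous, strictly positive definite covariance functions and dense sites, either statement, if true for all such $g$, implies compatibility.

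*AMS subject classifications.* Primary 62M20; secondary 60G15, 60G30, 60G60.

*Key words and phrases.* Kriging, nonlinear prediction, equivalence of Gaussian measures.

## 1. Introduction.

Many quantities that are predicted from spatial data are nonlinear in the underlying field. The volume of ore above a cutoff grade is one example, and the value of a lognormal field is another [Journel and Huijbregts (1978)]. Let $z(\cdot)$ be a Gaussian field on a bounded region $R\subset\mathbb R^d$ with a known mean, which we take to be 0. Let $x_1,x_2,\ldots$ be a fixed sequence of sites, and let $\mathcal F_N$ be the $\sigma$-field generated by $z(x_1),\ldots,z(x_N)$. If the covariance function is taken to be $K_i$, with Gaussian measure $P_i$ and expectation $E_i$, the best predictor of a functional $g$ of the field is

$$\hat g_i(N)=E_i(g\mid \mathcal F_N). \tag{1}$$

For linear $g$ this is the kriging predictor. Suppose $K_0$ is true and $K_1$ is used. The optimal mean squared error and the relative *loss* from using $K_1$ are

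$$v_N=E_0\{g-\hat g_0(N)\}^2,\qquad \lambda(N)=\frac{E_0\{g-\hat g_1(N)\}^2}{v_N}-1=\frac{E_0\{\hat g_1(N)-\hat g_0(N)\}^2}{v_N}. \tag{2}$$

Asymptotic efficiency means that $\lambda(N)\to0$.

Stein (1988) called $K_0$ and $K_1$ *compatible* on $R$ when $P_0$ and $P_1$ are equivalent. He proved that compatibility gives asymptotic efficiency for each linear $g$ with $v_N\to0$, and Stein (1990) made the convergence uniform in $g$. The hypothesis of this theorem concerns whole Gaussian measures while its conclusion concerns only second moments, and the hypothesis is indeed stronger than needed. Stein (1993) gave a weaker spectral condition. Kirchner and Bolin (2022) found the exact condition for uniformly efficient linear prediction: one covariance operator, standardized by the other, must be an invertible compact perturbation of a positive multiple of the identity. Compatibility requires the multiple to be 1 and the perturbation to be Hilbert–Schmidt. Bevilacqua and Araya (2026) treat the efficiency of kriging weights for point values of transformed Gaussian fields.

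This leaves two questions. What does compatibility give when $g$ is not linear? And is there a prediction problem that really needs it? The closest result we know is the theorem of Blackwell and Dubins (1962), discussed in this setting by Stein [(1999), Chapter 4]. It says that the conditional distributions under equivalent measures merge in total variation, so that $\hat g_1(N)-\hat g_0(N)\to0$ for bounded $g$. It does not compare this difference with $v_N^{1/2}$, which also tends to 0.

We answer both questions for functionals that have a moment of order greater than 2 and can be predicted consistently. The answer is simplest when progress is measured by the number $k$ of times that $v_N$ has been halved. These halving times are borrowed from the lemma in Stein's (1988) proof. Under compatibility, the loss tends to 0 outside a set of $k$ whose reciprocals have a finite sum. Every such set can be exceptional, with the loss tending to infinity along it, so Stein's theorem does not extend to all bounded functionals. For polynomial functionals there are no exceptions. Without compatibility, and for dense sites and covariance functions as in Theorem 3, asymptotic efficiency fails for some quadratic functional, and the loss tends to infinity for some bounded one.

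Section 2 contains the theorems and their proofs. Section 3 gives examples and discusses the variance that the incorrect model reports.

## 2. Main results.

We assume that the covariance matrices of $z(x_1),\ldots,z(x_N)$ are nonsingular under both measures. For compatible covariance functions this costs nothing, since an observation determined by its predecessors can be discarded. We write $\|\cdot\|_q$ for the norm of $L^q(P_0)$, and $c$, $C$ for positive constants that may change from line to line. If the conditional mean $\hat g_1(N)$ fails to exist, we set $\lambda(N)=\infty$. Our consistency assumption is

$$v_N>0\ \text{ for all } N,\qquad \lim_{N\to\infty}v_N=0. \tag{3}$$

Say that $N$ is at *level* $k$ if $2^{-k-1}<v_N\le 2^{-k}$. For $k\ge1$ put

$$\ell_k=\min\bigl[1,\ \max\{\lambda(N): N\text{ is at level }k\}\bigr],$$

with $\ell_k=0$ if level $k$ is never visited.

We call $g$ a *polynomial of degree $m$* if it is an $L^2(P_0)$ limit of polynomials of degree at most $m$ in finitely many values of the field. An example with $m=2$ is $\int_R z(x)^2dx$. This class is preserved by $E_0(\cdot\mid\mathcal F_N)$, and its members $h$ satisfy the hypercontractive inequality $\|h\|_4^2\le 3^m\|h\|_2^2$ [Janson (1997), Chapter 5].

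**THEOREM 1.** *Suppose $K_0$ and $K_1$ are compatible on $R$, that (3) holds, and that $E_0|g|^p<\infty$ for some $p>2$. Then*

$$\sum_{k\ge1}\ell_k/k<\infty. \tag{4}$$

*If $g$ is a polynomial, then*

$$\sum_{k\ge1}\ell_k<\infty, \tag{5}$$

*and in particular $\lambda(N)\to0$.*

To interpret (4), choose $b_k\to\infty$ with $\sum b_k\ell_k/k<\infty$ and let $S=\{k:\ell_k\ge 1/b_k\}$. Then $\sum_{k\in S}1/k<\infty$, so $S$ has density 0, and $\lambda(N)\to0$ through the levels outside $S$. If $v_{N+1}/v_N$ is bounded away from 0, the visited levels have bounded gaps, so the exceptional ones form a vanishing fraction of them. If $v_N$ is of the exact order of a negative power of $N$, (4) gives

$$\sum_{N\ge2}\frac{\min\{1,\lambda(N)\}}{N\log N}<\infty .$$

On the other hand, (4) says nothing when $v_N$ falls so fast that the visited levels themselves have summable reciprocals.

PROOF OF THEOREM 1. Let $L_N$ be the density of $P_1$ with respect to $P_0$ on $\mathcal F_N$, and let $J_N=-E_0\log L_N$ be the Kullback–Leibler divergence. The sequence $J_N$ increases to a limit $J_\infty$. On the $\sigma$-field $\mathcal F_\infty$ generated by all the observations, the two measures are equivalent if $J_\infty<\infty$ and orthogonal otherwise [Hájek (1958); Ibragimov and Rozanov (1978), Chapter 3]. In the first case let $L_\infty$ be the density on $\mathcal F_\infty$. Put

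$$\tau_N=J_\infty-J_N,\qquad \chi^2(N,M)=E_0\{(L_M/L_N-1)^2\mid\mathcal F_N\}.$$

If $h\in L^2(P_0)$ is $\mathcal F_M$-measurable and $E_0(h\mid\mathcal F_N)=0$, then

$$E_1(h\mid\mathcal F_N)=E_0\{h(L_M/L_N-1)\mid\mathcal F_N\}$$

whenever $\chi^2(N,M)$ is finite. The Cauchy–Schwarz inequality, used as in Chapman and Robbins (1951), gives

$$\{E_1(h\mid\mathcal F_N)\}^2\le E_0(h^2\mid\mathcal F_N)\,\chi^2(N,M). \tag{6}$$

The weight $1/k$ in (4) comes from the linear growth in $q$ of the following bounds.

**LEMMA.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N<M\le\infty$, $q\ge2$ and $\tau=J_M-J_N$, and suppose $q\tau\le c_0$. Then $\|\chi^2(N,M)\|_q\le C_0q\tau$. Moreover, for $h$ as in (6),*

$$\|E_1(h\mid\mathcal F_N)\|_2^2\le C_0\,q\tau\,\|h\|^2_{2q/(q-1)}. \tag{7}$$

PROOF. Let $M$ be finite, and let $\xi$ be the vector of standardized $P_0$-innovations of $z(x_{N+1}),\ldots,z(x_M)$. Given $\mathcal F_N$, its law is $\mathcal N(0,I)$ under $P_0$ and $\mathcal N(\mu,\Sigma)$ under $P_1$. Here $\mu$ is linear in the first $N$ observations, and $\Sigma$ is nonrandom, with eigenvalues $\sigma_i$. The chain rule for the divergence gives

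$$\tau=\tfrac12\sum_i(\log\sigma_i+\sigma_i^{-1}-1)+\tfrac12E_0\,\mu'\Sigma^{-1}\mu . \tag{8}$$

If $c_0$ is small enough, it follows that every $\sigma_i$ lies in $[1/2,3/2]$, that $\sum(\sigma_i-1)^2\le C\tau$, and that $E_0|\mu|^2\le3\tau$. A Gaussian integral then gives

$$\log\{1+\chi^2(N,M)\}=-\tfrac12\sum_i\log\{1-(\sigma_i-1)^2\}+\mu'(2I-\Sigma)^{-1}\mu\le C\tau+2|\mu|^2. \tag{9}$$

Call the right side $Y$. Each coordinate of $\mu$ is centered normal under $P_0$, so $\|\mu_i^2\|_s\le 2sE_0\mu_i^2$ for $s\ge1$. Hence $\|Y\|_s\le C_1s\tau$ for an absolute constant $C_1$. If $eC_1q\tau\le1/2$, then

$$\|e^Y-1\|_q\le\sum_{j\ge1}\frac{\|Y\|_{jq}^j}{j!}\le\sum_{j\ge1}(eC_1q\tau)^j\le 2eC_1q\tau .$$

This proves the first bound for finite $M$. When $q\tau_N\le c_0$, the martingale $L_M/L_N$ is therefore bounded in $L^2(P_0)$. Thus $\chi^2(N,M)$ increases to $\chi^2(N,\infty)$, and the bound extends to $M=\infty$. Inequality (7) follows from (6) by the inequalities of Hölder and Jensen. □

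Put $r=p/(p-2)$ and fix $n$ with $\tau_n\le c_0/(8r)$. Sample sizes below $n$ affect only finitely many $\ell_k$, and we ignore them. By (3) and compatibility, $g$ agrees almost surely under both measures with an $\mathcal F_\infty$-measurable variable. For $N\ge n$ the lemma gives $L_\infty/L_N\in L^2(P_0)$. So on $\mathcal F_\infty$-measurable variables the map $h\mapsto E_1(h\mid\mathcal F_N)$ is defined and continuous from $L^2(P_0)$ to $L^1(P_0)$. In particular $\hat g_1(N)$ exists.

Let $N_k$ be the least $N\ge n$ with $v_N\le2^{-k}$, and for $k\ge1$ and $j\ge0$ put

$$U_{kj}=J_{N_{k+j+1}}-J_{N_k}.$$

Then $U_{kj}\le\tau_n$ and $\sum_kU_{kj}\le(j+1)\tau_n$. Fix $N$ at level $k$, so that $N_k\le N<N_{k+1}$, and define

$$h_0=\hat g_0(N_{k+1})-\hat g_0(N),\qquad h_j=\hat g_0(N_{k+j+1})-\hat g_0(N_{k+j}),\quad j\ge1.$$

These variables satisfy $E_0(h_j\mid\mathcal F_N)=0$, $\|h_j\|_2^2\le2^{-k-j}$ and $\|h_j\|_p\le2\|g\|_p$. Their sum is $g-\hat g_0(N)$, and hence

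$$\hat g_1(N)-\hat g_0(N)=\sum_{j\ge0}E_1(h_j\mid\mathcal F_N). \tag{10}$$

We apply (7) to each term with its own exponent. For $q\ge r$, interpolation between $L^2$ and $L^p$ gives

$$\|h\|_{2q/(q-1)}\le\|h\|_2^{1-r/q}\|h\|_p^{r/q}. \tag{11}$$

For $h_j$ we take

$$q_{kj}=4r\,\frac{k+j+1}{j+1}.$$

Then $4r\le q_{kj}\le 8rk$ and $(k+j)r/q_{kj}\le(j+1)/4$. So at this exponent the square of the left side of (11) is at most $C2^{-k-3j/4}$.

Call $k$ *regular* if $q_{kj}U_{kj}\le c_0$ for every $j\ge0$. For regular $k$, (7) with $M=N_{k+j+1}$ yields

$$\|E_1(h_j\mid\mathcal F_N)\|_2^2\le Ck\,U_{kj}\,2^{-k-3j/4}.$$

Insert this in (10), and use the triangle inequality, the bound $(\sum t_j)^2\le C\sum2^{j/4}t_j^2$, and $v_N>2^{-k-1}$. The result is

$$\ell_k/k\le C\sum_{j\ge0}2^{-j/2}U_{kj}.$$

The sum of the right side over $k$ is at most $C\tau_n$.

For the remaining levels we use the covering argument of the Hardy–Littlewood maximal inequality. If $k$ is not regular, there is a $j$ with

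$$U_{kj}>\frac{c_0}{4r}\,\frac{j+1}{k+j+1}.$$

Since $U_{kj}\le c_0/(8r)$, this forces $j+1<k$. Therefore

$$\sum_{i=k}^{k+j}\frac1i\le\frac{j+1}{k}\le\frac{2(j+1)}{k+j+1}<\frac{8r}{c_0}U_{kj}.$$

Take the smallest irregular $k$ with its block $\{k,\ldots,k+j\}$, then the smallest irregular level beyond this block with its own block, and so on. The blocks are disjoint and cover the irregular levels, and the corresponding $U_{kj}$ add up to at most $\tau_n$. So the reciprocals of the irregular levels add up to at most $8r\tau_n/c_0$. Since $\ell_k\le1$, this proves (4).

If $g$ is a polynomial of degree $m$, so is each $h_j$, and $\|h_j\|_4^2\le3^m2^{-k-j}$. We may then use $q=2$ in (7) for every $k$ and $j$. This gives $\ell_k\le C\sum_j2^{-j/2}U_{kj}$ for all $k$, and (5) follows. □

The constants in this proof depend only on $p$ and $\|g\|_p$, or only on $m$. Once the sample sizes below $n$ are omitted, both series are thus at most $C\tau_n$, whatever the sites and the covariance functions.

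Neither (4) nor (5) can be improved, even for the compatible exponential covariance functions discussed in Section 3 of Stein (1988).

**THEOREM 2.** *Let $R=[0,1]$ and $K_i(t)=(2\theta_i)^{-1}e^{-\theta_i|t|}$, where $\theta_0\ne\theta_1$ are positive. Let $0\le a_k\le1$ and $\sum a_k/k<\infty$. Then there are a dense sequence of sites, a bounded continuous functional $g$ on $C[0,1]$, and numbers $b_k\to\infty$ such that (3) holds, every level $k\ge1$ is visited, and*

$$\lambda(N)\ge b_ka_k\quad\text{for every $N$ at level $k$.}$$

*If $\sum a_k<\infty$, the same holds with a linear $g$ in place of a bounded one.*

In particular, let $S$ be any infinite set with $\sum_{k\in S}1/k<\infty$. Taking $a_k$ to be its indicator, we obtain a bounded $g$ whose loss tends to infinity through the levels in $S$.

PROOF OF THEOREM 2. Choose $b_k\to\infty$ with $1\le b_k\le k$ and $\sum b_ka_k/k<\infty$. Let $\delta_k$ be proportional to $b_ka_k/k+2^{-k}$, with $\sum_{k\ge1}\delta_k=1$. Put $y_1=0$ and $y_{k+1}=y_k+\delta_k$. List the sites $y_1,y_2,\ldots$ in this order. Between $y_k$ and $y_{k+1}$ insert finitely many new sites from $(0,y_k)$, chosen so that the whole list is dense. Say that $N$ is in stage $k$ if the largest of the first $N$ sites is $y_k$.

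Let $s_{ik}^2=(1-e^{-2\theta_i\delta_k})/(2\theta_i)$ and

$$\xi_k=\{z(y_{k+1})-e^{-\theta_0\delta_k}z(y_k)\}/s_{0k}.$$

The process is Markov under both measures. Given its path up to $y_k$, the law of $\xi_k$ is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\alpha_kz(y_k),\rho_k^2)$ under $P_1$, where

$$\alpha_k=(e^{-\theta_1\delta_k}-e^{-\theta_0\delta_k})/s_{0k},\qquad\rho_k=s_{1k}/s_{0k}.$$

All the $\alpha_k$ have the sign of $\theta_0-\theta_1$. Also $\alpha_k^2\ge c\delta_k$ and $\rho_k\le C$.

Let $\psi_k(t)=\max\{-k,\min(t,k)\}$ and $\phi_k(t)=\min\{1,(t-\beta\sqrt k)_+\}$, where $\beta>0$ and $\theta_0\beta^2<\frac12\log2$. The normal tail estimate gives $E_0\phi_k(z(y_k))^2\ge c2^{-k/2}$. Define

$$g=\sum_{k\ge1}w_k\,\phi_k(z(y_k))\,\psi_k(\xi_k),$$

with $w_k>0$ chosen to give the $k$th term variance $2^{-k-1}$ under $P_0$. Then $w_k\le C2^{-k/4}$, so the series converges uniformly, and $g$ is bounded and continuous.

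Under $P_0$ the terms are martingale differences. In stage $k$, the terms before the $k$th are known and the others have conditional mean 0. Thus $v_N=2^{-k}$, and stage $k$ is level $k$.

Under $P_1$, the conditional mean of the $j$th term given the path up to $y_j$ is

$$w_j\,\phi_j(z(y_j))\,\Psi_j(\alpha_jz(y_j)),$$

where $\Psi_j(t)$ is the mean of $\psi_j$ under $\mathcal N(t,\rho_j^2)$. The function $\Psi_j$ is odd and increasing, and $\phi_j$ vanishes on the negative axis. So these conditional means all have the same sign and cannot cancel. Keeping only the $k$th, we get, in stage $k$,

$$|\hat g_1(N)-\hat g_0(N)|\ge w_k\,\phi_k(z(y_k))\,|\Psi_k(\alpha_kz(y_k))|.$$

For $0\le t\le k$, the derivative $\Psi_k'(t)$ is at least the $\mathcal N(0,\rho_k^2)$ probability of $(-1,0)$. Hence $|\Psi_k(t)|\ge c\min(|t|,k)$ for all $t$. Where $\phi_k(z(y_k))>0$ we have $\alpha_k^2z(y_k)^2\ge c\delta_kk\ge cb_ka_k$, and so $\Psi_k(\alpha_kz(y_k))^2\ge cb_ka_k$. Finally, $w_k^2E_0\phi_k(z(y_k))^2\ge2^{-k-1}$, because $E_0\psi_k(\xi_k)^2\le1$. Therefore $\lambda(N)\ge cb_ka_k$, and we absorb $c$ into $b_k$.

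If $\sum a_k<\infty$, choose $b_k\to\infty$ with $\sum b_ka_k<\infty$, and take $\delta_k$ proportional to $b_ka_k+2^{-k}$. Let $g=\sum2^{-(k+1)/2}\xi_k$. In stage $k$ we again have $v_N=2^{-k}$, and

$$\hat g_1(N)-\hat g_0(N)=z(y_k)\sum_{j\ge k}2^{-(j+1)/2}\alpha_je^{-\theta_1(y_j-y_k)}.$$

The terms of the sum have one sign, so $\lambda(N)\ge c\alpha_k^2\ge cb_ka_k$. □

We next show that each conclusion of Theorem 1 characterizes compatibility.

**THEOREM 3.** *Suppose $K_0$ and $K_1$ are bounded, continuous and strictly positive definite, that the sites are distinct and dense in $R$, and that $K_0$ and $K_1$ are not compatible on $R$.*

(i) *There is a quadratic form $g=\sum a_{ij}z(x_i)z(x_j)$, with $\sum|a_{ij}|<\infty$, for which (3) holds and $\limsup\lambda(N)>0$.*

(ii) *There is a bounded $g$ for which (3) holds, $v_{N+1}/v_N$ is bounded away from 0, and $\lambda(N)\to\infty$. It is a uniform limit of continuous functions of finitely many observations.*

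Thus (5) fails in the first case and (4) fails in the second.

PROOF OF THEOREM 3. Every $z(x)$ is a limit in probability, under both measures, of a subsequence of the observations. So $P_0$ and $P_1$ are not equivalent on $\mathcal F_\infty$. They are therefore orthogonal there, and $J_\infty=\infty$.

(i) Fix $N<M<\infty$, and let $\xi$, $\mu$ and $\Sigma$ be as in the proof of the lemma. Let $D$ be the Hilbert–Schmidt norm of $\Sigma-I$. Consider the two quadratic forms $\mu'\xi$ and $\xi'(\Sigma-I)\xi$.

For the first, $v_N=E_0|\mu|^2$ and the two predictors differ by $|\mu|^2$. Unless $\mu=0$, its loss is therefore at least $E_0|\mu|^2$. For the second, $v_N=2D^2$ and the predictors differ by $D^2+\mu'(\Sigma-I)\mu$. Unless $D=0$, the square root of its loss is at least $(D-E_0|\mu|^2)/\sqrt2$.

If neither form has loss above $\varepsilon\le1/20$, it follows that $E_0|\mu|^2\le\varepsilon$ and $D\le\sqrt{2\varepsilon}+\varepsilon<1/2$. Then (8) gives $J_M-J_N\le C\varepsilon$. Hence, whenever $J_M>J_N$, one of the two forms satisfies

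$$\lambda(N)\ge c\min(1,J_M-J_N), \tag{12}$$

with $c$ an absolute constant.

Since $J_\infty=\infty$, we can choose $n_1<n_2<\cdots$ and quadratic forms $g_k$ in the first $n_{k+1}$ observations such that $g_k$ has loss at least $c$ at $N=n_k$. Consider the seminorms

$$A_k(h)=\|h-E_0(h\mid\mathcal F_{n_k})\|_2,\qquad B_k(h)=\|E_1(h\mid\mathcal F_{n_k})-E_0(h\mid\mathcal F_{n_k})\|_2 .$$

They are finite at every $g_j$ and vanish at $g_j$ for $j<k$. Choose $w_j>0$ recursively, so small that the absolute coefficients of $w_jg_j$ add up to at most $2^{-j}$ and

$$w_j\{A_k(g_j)+B_k(g_j)\}\le2^{-j}w_kA_k(g_k)\quad\text{for all }k<j.$$

Then $g=\sum w_jg_j$ converges in $L^2$ under both measures. The numbers $A_k(g)$ and $B_k(g)$ differ from $w_kA_k(g_k)$ and $w_kB_k(g_k)$ by at most $2^{-k}w_kA_k(g_k)$. So (3) holds and $\liminf_k\lambda(n_k)\ge c$.

(ii) By orthogonality, there are continuous functions $f$ of finitely many observations, with $0\le f\le1$, for which $E_0f+E_1(1-f)$ is arbitrarily small. The two measures are equivalent on each $\mathcal F_n$. We can therefore choose recursively $n_1<n_2<\cdots$ and such functions $f_k$ of the first $n_{k+1}$ observations, with

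$$E_0f_k\le k^{-3},\qquad E_0\{E_1(f_k\mid\mathcal F_N)\}\ge1/2\quad\text{for all }N\le n_k.$$

Let $\eta_k=\psi_1(\zeta_k)$, where $\zeta_k$ is the standardized $P_0$-innovation of $z(x_{n_k})$ and $\psi_1$ is truncation to $[-1,1]$. Put

$$g=\sum_{k\ge1}2^{-k}(\eta_k+kf_k).$$

Let $n_{k-1}\le N<n_k$. The $\eta_j$ alone would give $v_N^{1/2}=\kappa2^{-k}$ for a constant $\kappa>0$. The $f_j$ change this by at most $\sum_{j\ge k-1}j^{-1/2}2^{-j}=o(2^{-k})$. So $v_N\sim\kappa^24^{-k}$, which gives (3) and the assertion about $v_{N+1}/v_N$.

In $E_0\{\hat g_1(N)-\hat g_0(N)\}$, the $\eta_j$ and the $P_0$-predictors of the unobserved $f_j$ contribute $O(2^{-k})$. The $P_1$-predictors of the unobserved $f_j$ are nonnegative, and the one with $j=k$ contributes at least $k2^{-k-1}$. Hence $\lambda(N)\ge ck^2$ for large $k$. □

The lemma also identifies several situations in which there are no exceptional levels.

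**THEOREM 4.** *Suppose $K_0$ and $K_1$ are compatible on $R$ and that (3) holds.*

(i) *If $E_0|g|^p<\infty$ for some $p>2$ and $\tau_N\log(1/v_N)\to0$, then $\lambda(N)=O\{\tau_N\log(1/v_N)\}$.*

(ii) *If $g$ is a polynomial of degree $m$, then $\lambda(N)\le2C_03^m\tau_N$ as soon as $2\tau_N\le c_0$. Moreover,*

$$E_0\bigl|\operatorname{Var}_1(g\mid\mathcal F_N)-\operatorname{Var}_0(g\mid\mathcal F_N)\bigr|=O(\tau_N^{1/2}v_N).$$

(iii) *If $g$ is $e^{z(x)}$ or the indicator of $\{z(x)>b\}$, then $\lambda(N)=O(\tau_N)$.*

By (12) and part (ii), the largest loss over quadratic forms in the observations is of exact order $\tau_N$.

PROOF OF THEOREM 4. Let $h=g-\hat g_0(N)$. For (i), use (7) and (11) with $M=\infty$ and $q=2r\log_2(1/v_N)$. For the first bound in (ii), use (7) with $q=2$. The difference of the conditional variances equals

$$E_0\{h^2(L_\infty/L_N-1)\mid\mathcal F_N\}-\{\hat g_1(N)-\hat g_0(N)\}^2.$$

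Its mean absolute value is at most $\|h\|_4^2\{E_0\chi^2(N,\infty)\}^{1/2}+\lambda(N)v_N$, which gives the second bound.

For (iii), let $\hat z$ and $s_N^2$ be the kriging predictor of $z(x)$ and its error variance under $P_0$. By (3), $s_N$ is positive and tends to 0. Apply (6) and (9) with $z(x)$ as the only new observation. Its divergence increment is at most $\tau_N$, because $z(x)$ is $\mathcal F_\infty$-measurable up to null sets. Now $\mu$ is a scalar, jointly normal with $\hat z$, and $E_0\mu^2\le3\tau_N$. Write $\mu$ as a multiple of $\hat z$ plus an independent remainder. For any fixed $\varepsilon>0$ and all large $N$, (9) gives

$$E_0(\chi^2\mid\hat z)\le\exp\{C\tau_N(1+\hat z^2)\}-1\le C\tau_Ne^{\varepsilon\hat z^2}.$$

The conditional variance of $g$ under $P_0$ is a function $H_N(\hat z)$, so

$$\lambda(N)\le C\tau_N\,E_0\{H_N(\hat z)e^{\varepsilon\hat z^2}\}\big/E_0H_N(\hat z).$$

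For the exponential, $H_N(t)$ is proportional to $e^{2t}$, and the ratio is bounded if $\varepsilon$ is small. For the indicator, $H_N(t)=\Phi(u)\Phi(-u)$, where $u=(t-b)/s_N$ and $\Phi$ is the standard normal distribution function. Both expectations are then of exact order $s_N$. □

## 3. Discussion.

The exceptional levels have a simple source. By (6) and the lemma, the misspecified predictor is nearly optimal for every $g$ at once, conditionally on a typical data set. But (2) weights each data set by the uncertainty about $g$ that remains. At level $k$, a bounded functional can place all of this uncertainty on data sets whose probability is exponentially small in $k$. There the field can be of size $\sqrt k$, which multiplies the squared discrepancy between the two predictors by $k$. A loss of order 1 at level $k$ thus uses up about $1/k$ of the divergence $J_\infty$, and compatibility says that the total is finite.

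For a specific model, Theorem 4(i) can be much stronger than (4). Take the covariance functions of Theorem 2, let 0 and 1 be among the first $N$ sites, and let $\Delta_N$ be the largest gap. Given the data, the gaps carry independent Ornstein–Uhlenbeck bridges. Consider a gap of length $\delta$ with end values $a$ and $b$, and let $Y$ be the integral of $z^2$ over it. By Girsanov's formula, the density of one bridge with respect to the other is proportional to $e^{-\gamma Y}$, where $\gamma=(\theta_1^2-\theta_0^2)/2$. So the two divergences between the bridges add up to $\gamma$ times the difference of their means of $Y$. The mean functions of the bridges differ by $O\{\delta^2(|a|+|b|)\}$, and their variance functions by $O(\delta^3)$. The divergence is therefore $O\{\delta^3(1+a^2+b^2)\}$, and summing over the gaps gives $\tau_N\le C\Delta_N^2$. Hence every functional as in Theorem 1 with $\Delta_N^2\log(1/v_N)\to0$ is predicted efficiently.

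Theorem 3 separates nonlinear from linear prediction. For a simple instance, let $z$ be Brownian motion on $[0,1]$, observed on dyadic grids of spacing $\Delta$, and suppose its variance is overstated by the factor $\sigma^2$. All linear predictors are unchanged. For $g=\int_0^1z^2$, however, the two predictors differ by $(\sigma^2-1)\Delta/6$, while $v_N\sim\Delta^2/6$. The loss along these grids tends to $(\sigma^2-1)^2/6$.

For another instance, take two Matérn covariance functions with the same smoothness and leading spectral coefficient but different ranges, and let $R$ be a cube. Kriging is asymptotically efficient in every dimension [Stein (1993)]. The two functions are compatible exactly when $d\le3$ [Zhang (2004), Anderes (2010), Pillai (2026)]. By Theorems 1 and 3, on a dense sequence of sites the range is asymptotically irrelevant to all quadratic functionals exactly when $d\le3$.

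Stein's (1988) second theorem says that, for linear $g$, the incorrect model also reports the right error variance. Theorem 4(ii) extends this to polynomials, but the reported variance has no analogue of (4). Suppose the observations $\xi_k$ are independent, with standard deviation 1 under $P_0$ and $1+k^{-2/3}$ under $P_1$. These measures are equivalent. Put

$$g=\sum_kw_k\operatorname{sgn}(\xi_k)\,1\{\xi_k^2>k/2\},\qquad w_k^2P_0(\xi_k^2>k/2)=2^{-k}.$$

Then $g$ is bounded, $v_N=2^{-N}$, and the two predictors coincide by symmetry. Yet $P_1(\xi_k^2>k/2)/P_0(\xi_k^2>k/2)\to\infty$, so $\operatorname{Var}_1(g\mid\mathcal F_N)/v_N\to\infty$.

Unlike the linear theory, our results require the field to be Gaussian. The proof of Theorem 1 uses nothing about the observations except that they are nested and jointly Gaussian with the field. It therefore covers independent Gaussian measurement errors that have the same law in both models. It also covers a regression mean with a common Gaussian prior on its coefficients. We have not treated a covariance function estimated from the same data.

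## 4. Conclusions.

For a Gaussian field with known mean, we have determined how much efficiency a compatible but incorrect covariance function can cost in predicting a consistently predictable functional with a moment of order greater than 2. The capped losses over successive halvings of the optimal error are summable for polynomials, and summable with weights $1/k$ in general. No smaller classes of loss sequences will do. For dense sites and bounded, continuous, strictly positive definite covariance functions, either property also implies compatibility. The equivalence of Gaussian measures, which is more than linear prediction requires, is thus exactly what is needed to predict all polynomial functionals efficiently.

## REFERENCES

ANDERES, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* **38** 870–893.

BEVILACQUA, M. and ARAYA, H. (2026). Kriging beyond Gaussianity: Fixed-domain asymptotic optimality. arXiv:2610.24115.

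BLACKWELL, D. and DUBINS, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* **33** 882–886.

CHAPMAN, D. G. and ROBBINS, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22** 581–586.

HÁJEK, J. (1958). On a property of normal distributions of any stochastic process. *Czechoslovak Math. J.* **8** 610–618.

IBRAGIMOV, I. A. and ROZANOV, Y. A. (1978). *Gaussian Random Processes.* Springer, New York.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press, Cambridge.

JOURNEL, A. and HUIJBREGTS, C. (1978). *Mining Geostatistics.* Academic, New York.

KIRCHNER, K. and BOLIN, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.* **50** 1038–1065.

PILLAI, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

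STEIN, M. L. (1988). Asymptotically efficient prediction of a random field with a misspecified covariance function. *Ann. Statist.* **16** 55–63.

STEIN, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. *Ann. Statist.* **18** 850–872.

STEIN, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statist. Probab. Lett.* **17** 399–404.

STEIN, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging.* Springer, New York.

ZHANG, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99** 250–261.
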